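# The Approximation Threshold of Transport-based Measures for Fuzzy Clusterings with Arbitrarily Many Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transport-based measure of Campagner, Ciucci and Denœux turns a base distance on hard clusterings into a comparison measure for soft clusterings. Its authors asked for which base distances it can be computed in polynomial time on fuzzy clusterings. In this article, we answer this question when the number $k$ of clusters is part of the input. We consider every normalized base distance that separates distinct clusterings of $n$ objects by at least $2^{-n^{1-\delta}}$, for some $\delta>0$. This includes the Rand, Jaccard and partition distances and the normalized variation of information. For each such distance and each $\epsilon>0$, it is NP-hard to approximate the measure within a factor $2^{n^{1-\epsilon}}$, even if the two clusterings differ in a single object. The exponent is optimal, since a factor $2^{O(n\log n)}$ is attainable in polynomial time. We also study additive error for the variation of information. If $k\le n^{1/2-\epsilon}$, a linear program estimates the measure within $1+\ln 2+o(1)$ nats, while attaining a sufficiently small constant error is NP-hard, even for $k\le n^{1/3}$.

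*Key words:* Soft clustering, External validation, Optimal transport, Hardness of approximation, Variation of information

## 1. Introduction

External validation compares the output of a clustering algorithm with another clustering of the same objects. For hard clusterings, standard criteria such as the Rand index [17], the partition distance [9] and the variation of information [16] are easy to compute. Their extensions to soft clusterings were mostly developed one index at a time [10, 14].

Campagner, Ciucci and Denœux [6] gave a single construction covering all indices. They regard a fuzzy clustering as a probability distribution over hard clusterings, and compare two such distributions by optimal transport, with a chosen *base distance* as the cost. The resulting linear program has exponential size. The first open problem in [6] asks whether, and for which base distances, its value can nevertheless be found in polynomial time for fuzzy clusterings. The second asks for approximation methods for further indices, such as mutual information.

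There are reasons to expect tractability. The objects choose their clusters independently, and between product distributions the transport cost for the Hamming distance is a sum of one-object terms. Moreover, the total variation distance between product distributions, and even between their mixtures, can be approximated to any relative accuracy [3, 12]. Clusterings, however, are compared up to a renaming of the clusters.

In this article, we show that this renaming makes the problem intractable. Let the number $k$ of clusters be part of the input, and let the base distance satisfy a weak separation condition (see Section 2.1). Then approximating the measure on $n$ objects within a factor $2^{n^{1-\epsilon}}$ is NP-hard (see Section 3), while a factor $2^{O(n\log n)}$ is attainable (see Section 4.1). Thus, unless P = NP, the threshold is $2^{n^{1+o(1)}}$ for all these base distances.

The distances in our reduction are extremely small, so the result concerns exact computation and relative error only. We therefore also consider additive error, for the variation of information (see Section 4.2). When $k\le n^{1/2-\epsilon}$, we obtain an error of $1+\ln 2+o(1)$ nats, on a scale that grows as $\ln k$.

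## 2. Background and Related Work

We fix the definitions in Section 2.1 and review the closest complexity results in Section 2.2.

### 2.1. Clusterings and Transport-based Measures

Let $X$ be a set of $n$ objects and $\Omega$ a set of $k$ clusters. A *fuzzy clustering* is a family $F=\{\mu_x\}_{x\in X}$ of probability distributions on $\Omega$, given by rational numbers in binary. Drawing each label $C(x)$ independently from $\mu_x$, and then forgetting the names of the clusters, gives a random partition of $X$. We denote its distribution by $P_F$.

**Definition 2.1.** *A base distance $d$ assigns, for every $n$, a number in $[0,1]$ to each pair of partitions of $n$ objects, and vanishes exactly on equal pairs. Let $1/\kappa(n)$ be its smallest positive value. We call $d$ admissible if, for some $\delta>0$, we have $\kappa(n)\le 2^{n^{1-\delta}}$ for all large $n$.*

Neither symmetry nor the triangle inequality is required. The Rand, Jaccard and partition distances, and the variation of information divided by $\ln n$, all satisfy $\kappa(n)\le n^3$.

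The *transport-based measure* is

$$W_d(F_1,F_2)=\min \mathbb E\, d(\pi_1,\pi_2),$$

where the minimum is over all couplings of $P_{F_1}$ and $P_{F_2}$. One may equivalently couple the labelings, since labels can be drawn conditionally on the partitions. Hence $W_d$ is the measure $d^E_\alpha$ of [6], for every value of its parameter $\alpha$. Lower bounds on the complexity of $W_d$ also apply to evidential clusterings, which include the fuzzy ones.

Let $\mathrm{TV}(F_1,F_2)=\frac12\sum_\pi|P_{F_1}(\pi)-P_{F_2}(\pi)|$. This is the smallest value of $\Pr(\pi_1\ne\pi_2)$ over all couplings, so

$$\mathrm{TV}(F_1,F_2)/\kappa(n)\le W_d(F_1,F_2)\le \mathrm{TV}(F_1,F_2).\tag{1}$$

**Example 2.1.** *Take two objects and two clusters. In $F_1$ both objects have memberships $(\frac12,\frac12)$. In $F_2$ the first object has memberships $(1,0)$ instead. In both cases the objects are together with probability $\frac12$, so $W_d(F_1,F_2)=0$, although no renaming turns $F_1$ into $F_2$.*

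### 2.2. Complexity of Distances between Distributions

Taşkesen et al. [18] proved that optimal transport between a product distribution and a two-point distribution is #P-hard for Euclidean costs. Their hardness concerns exponentially accurate answers.

The total variation distance between product distributions is also #P-hard [4], but it has a fully polynomial randomized approximation scheme [12]. Bhattacharyya et al. [3] obtained such a scheme for mixtures of products, with running time polynomial in the number of components. Inapproximability is known for Ising models [5], where interactions between the variables are part of the input. A fuzzy clustering has no such interactions.

Comparing clusterings with prescribed cluster sizes leads to optimization over the couplings of two explicit distributions. Approximation schemes are known for the Rand distance [15] and for minimum-entropy coupling [8], the latter improving on constant additive guarantees such as [7]. In Section 4.2 we face a more general problem, with a different pair of marginals for every object.

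## 3. Hardness of Transport-based Measures

In this section, we prove our main result.

**Theorem 3.1.** *Let $d$ be an admissible base distance and let $0<\epsilon<1$. When $k$ is part of the input, approximating $W_d$ on fuzzy clusterings within a factor $2^{n^{1-\epsilon}}$ is NP-hard under Turing reductions. This holds even if the two clusterings differ only in the memberships of one object.*

The idea is to choose the memberships of that object by polynomial interpolation. The difference between the two distributions then behaves as if the object belonged to a *virtual cluster* with complex memberships. The size of this difference is governed by the maximum of a quadratic function on a torus.

We show that this maximum is hard to compute in Section 3.1, build the clusterings in Section 3.2, and estimate their distance in Section 3.3. Section 3.4 discusses the role of $k$. The proof adapts two classical ideas: moment matching, as used in statistical lower bounds [20], and the comparison of coefficient sums with maxima on a torus, as in the Beurling–Gelfand spectral radius formula.

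Throughout, $\mathbb T$ is the complex unit circle. For vectors, $|u|=\sum_j|u_j|$ and $u\cdot z=\sum_j u_jz_j$, without conjugation.

### 3.1. A Quadratic Problem on the Torus

An instance consists of an integer $S$ in unary, nonzero vectors $w_1,\dots,w_p\in\mathbb N^g$, and a vector $b\in\mathbb Q(i)^g$. We require $g\le S$, $\sum_l|w_l|\le S$ and $|b|\le S$. Its value is

$$\Gamma=\max_{z\in\mathbb T^g}\operatorname{Re}\Big[b\cdot z-\frac12\sum_{l=1}^p(w_l\cdot z)^2\Big].\tag{2}$$

The vectors $w_l$ must be nonnegative because they will serve as memberships.

**Proposition 3.1.** *Computing $\Gamma$ with additive error $1$ is NP-hard.*

*Proof.* We reduce from unweighted Max-Cut [13]. Given a graph on $q$ vertices, put $L=20q$, $M=q^2L^4$ and

$$z_+=\frac{-12+35i}{37},\qquad z_-=\frac{-12+9i}{15}.$$

Each vertex $j$ has variables $s_j,z_j\in\mathbb T$. The objective is the sum of $\phi(s_j,z_j)$ over the vertices and of $\psi(z_j,z_{j'})$ over the edges, where

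$$\phi(s,z)=\operatorname{Re}\big[-\tfrac12(13Ms+z)^2-M(12+22i)z+11Mis\big],$$

$$\psi(z,z')=-\tfrac12L^2\operatorname{Re}\big[(z+z'-z_+-z_-)^2\big].$$

Up to a known constant, this objective has the form (2), with $S$ polynomial in $q$.

Since $z_+-z_-=(88+64i)/185$, we have $\psi(z_+,z_-)=0$ and $\psi(z_+,z_+)=\psi(z_-,z_-)=-cL^2$, where $c=1824/34225>1/20$. Thus, on the values $z_\pm$, the edge terms count uncut edges.

To show that the vertex terms enforce these values, write

$$\phi(s,z)=-\tfrac{169}2M^2\operatorname{Re}(s^2)+M\ell(s,z)-\tfrac12\operatorname{Re}(z^2),$$

where $\ell(s,z)=\operatorname{Re}[-(13s+12+22i)z+11is]$. The function $\ell$ is $24$-Lipschitz in $s$, and

$$\ell(i,z)=26-\tfrac{37}2|z-z_+|^2,\qquad \ell(-i,z)=26-\tfrac{15}2|z-z_-|^2.$$

Choose the sign for which $t=|s\mp i|$ is smallest. Then $-\operatorname{Re}(s^2)\le1-t^2$. Put $\phi_0=\frac{169}2M^2+26M$. Since $24Mt-\frac{169}2M^2t^2<2$, we obtain

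$$\phi(s,z)\le\phi_0+3-7M|z-z_\pm|^2,\qquad \phi(\pm i,z_\pm)\ge\phi_0-\tfrac12.$$

The function $\psi$ is $4L^2$-Lipschitz in each variable. Moving $z_j$ by a distance $t'$ to the chosen $z_\pm$ therefore changes the edge terms by at most $4qL^2t'$, which is at most $1+7Mt'^2$.

It follows that the maximum of the objective is within $4q$ of $q\phi_0-cL^2u$, where $u$ is the minimum number of uncut edges. As $cL^2>2(4q+1)$, an estimate with error $1$ determines $u$. □

### 3.2. Construction of the Clusterings

Fix an instance of (2). Let $C_0$ be a sufficiently large absolute integer constant, and let $D\ge9$ be an integer constant chosen later. Define

$$N=C_0S^3,\qquad K=N^D,\qquad r=KN,\qquad m=KN^5,$$

$$h=-\frac1N\sum_lw_l+\frac{b}{N^2},\qquad v=\Big(1,\frac{2h}N\Big)\in\mathbb C^{g+1},\qquad \beta=\frac{2|h|}N\le\frac{4S}{N^2}.\tag{3}$$

The coordinates of $v$ are numbered $0,\dots,g$, and $|v|=1+\beta$. All constants implicit in $O(\cdot)$ in Sections 3.2 and 3.3 are absolute.

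*Objects and clusters.* There are $m$ objects of each *type* $j\in\{0,\dots,g\}$, and two further objects $x^\circ$ and $x^\star$. Thus $n=(g+1)m+2$. The clusters are of three kinds:

- one *sink*, to which $x^\circ$ belongs with probability one;
- one *private* cluster for each object of type $0$;
- several *shared* clusters $\omega$, each with a nonnegative *profile* $u_\omega\in\mathbb Q^{g+1}$.

An object of type $j$ gives weight $m$ to the sink and weight $(u_\omega)_j$ to each shared cluster $\omega$. If $j=0$, it also gives weight $r$ to its own private cluster. Its memberships are these weights, normalized to sum to one.

For each $l$, we create $K$ shared clusters with profile $(0,w_l/N)$. The remaining shared clusters are called *auxiliary*.

*Auxiliary clusters.* The vectors $A_1=\mathbf 1$, $A_2=\mathbf 1+\operatorname{Re}v$ and $A_3=\mathbf 1+\operatorname{Im}v$ are nonnegative, and $v=(-1-i)A_1+A_2+iA_3$. For each $a\in\{0,\dots,n\}^3$, create a cluster with profile

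$$u_a=\lambda(a_1A_1+a_2A_2+a_3A_3),$$

where the rational $\lambda>0$ is chosen so that $\sum_a|u_a|\le\frac12$.

Lagrange interpolation on this grid gives polynomials $L_a(\theta)$, with coefficients in $\mathbb Q(i)$, such that $f(\theta v)=\sum_aL_a(\theta)f(u_a)$ for every polynomial $f$ of degree at most $n$. Let $\alpha_a$ be the coefficient of $\theta^r$ in $L_a$. If $f$ is homogeneous of degree $s\le n$, then

$$\sum_a\alpha_af(u_a)=\begin{cases}f(v)&\text{if }s=r,\\0&\text{otherwise.}\end{cases}\tag{4}$$

In particular, $\sum_a\alpha_a=0$.

*The three clusterings.* In $F_0$, the object $x^\star$ is uniformly distributed over the auxiliary clusters. We obtain $F_1$ and $F_2$ by adding $\gamma\operatorname{Re}\alpha_a$ and $\gamma\operatorname{Im}\alpha_a$, respectively, to its membership in cluster $a$. Here $\gamma>0$ is a rational small enough to keep the memberships nonnegative.

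All these numbers have polynomially many bits, the construction takes polynomial time, and $k=O(n^3)$. Put

$$\Delta=(P_{F_1}-P_{F_0})+i(P_{F_2}-P_{F_0}),\qquad V=\mathrm{TV}(F_0,F_1)+\mathrm{TV}(F_0,F_2).$$

Then

$$V\le\sum_\pi|\Delta(\pi)|\le2V.\tag{5}$$

### 3.3. Estimating the Distance

We first express $\Delta$ through a generating function. The *composition* of a block is the vector $B\in\mathbb N^{g+1}$ counting its objects of each type. Introduce variables $t_B$ for $B\ne0$, and $t^\star_B$ for all $B$. We write $\sigma_j$ for the variable $t_B$ of a singleton of type $j$, and $\sigma'=(\sigma_1,\dots,\sigma_g)$.

To a partition we associate a monomial. The block of $x^\star$ contributes $t^\star_B$, the block of $x^\circ$ contributes nothing, and every other block contributes $t_B$. The *content* $y\in\mathbb N^{g+1}$ of a monomial is the sum of its compositions, with multiplicity.

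With $u^B=\prod_ju_j^{B_j}$ and $B!=\prod_jB_j!$, let

$$G_u=1+\sum_{B\ne0}\frac{u^B}{B!}t_B,\qquad G^\star_u=\sum_B\frac{u^B}{B!}t^\star_B.$$

Let $R_s(u)$ be the part of the formal series $G^\star_u/G_u$ whose monomials have $|y|=s$. Its coefficients are homogeneous polynomials of degree $s$ in $u$. Define

$$\Psi=e^{r\sigma_0}\,R_r(v)\prod_{\omega\text{ shared}}G_{u_\omega}.$$

We measure a series $f$ in three ways:

- $\|f\|$ is the sum of the moduli of its coefficients.
- $\|f\|_\sigma$, for $\sigma\in\mathbb T^{g+1}$, is the same sum after substituting $\sigma$ for the singleton variables.
- $\|f\|_\chi$ is the sum in which a monomial of content $y$ has weight

$$\chi(y)=\prod_j\frac{m(m-1)\cdots(m-y_j+1)}{m^{y_j}}\in[0,1].$$

The first two are submultiplicative, and $\|f\|_\sigma\le\|f\|$.

**Proposition 3.2.** *Let $Z$ be the probability that all typed objects fall in the sink. Then $\sum_\pi|\Delta(\pi)|=\gamma Z\|\Psi\|_\chi$.*

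*Proof.* Condition on $x^\star$ being in the auxiliary cluster $a$. Prescribe a composition $B_\omega$ for each shared cluster, and the number $s$ of occupied private clusters. Let $y$ be the resulting content. There are $m^{|y|}\chi(y)/(s!\prod_\omega B_\omega!)$ such labelings, each of probability $Zm^{-|y|}r^s\prod_\omega u_\omega^{B_\omega}$.

Hence the partitions with a given monomial have total probability $Z\chi(y)$ times its coefficient in

$$e^{r\sigma_0}\,\frac{G^\star_{u_a}}{G_{u_a}}\prod_\omega G_{u_\omega}.$$

Multiply by $\gamma\alpha_a$ and sum over $a$. Since $\chi(y)\neq0$ implies $|y|\le n$, Eq. (4) replaces the quotient by $R_r(v)$.

Finally, two partitions with the same monomial differ by a type-preserving permutation of the objects. They have the same value of $\Delta$, so no cancellation occurs when they are grouped together. □

Next, we replace the weighted sum by a maximum over the torus.

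**Proposition 3.3.** $\ln\|\Psi\|_\chi=\max_\sigma\ln\|\Psi\|_\sigma+O(K/N^3+S\ln m)$.

*Proof.* View $\Psi$ as a series in $\sigma_0,\dots,\sigma_g$ whose coefficients are series in the other variables. By Fourier inversion on the torus, each coefficient has norm at most $\max_\sigma\|\Psi\|_\sigma$. Only exponents at most $m$ have nonzero weight, so

$$\|\Psi\|_\chi\le(m+1)^{g+1}\max_\sigma\|\Psi\|_\sigma.$$

For the converse, note that $\|G_u\|=\|G^\star_u\|=e^{|u|}$. Since $|v/4|\le\frac12$,

$$4^{-r}\|R_r(v)\|\le\frac{e^{1/2}}{2-e^{1/2}}<5.$$

Also $\sum_\omega|u_\omega|\le KS/N+\frac12\le r$. If each coefficient of $\Psi$ is multiplied by $e^{|y|}$, the norm is therefore at most $5\cdot4^re^re^{2er}\le5e^{8r}$. So the monomials with $|y|>9r$ contribute at most $5e^{-r}\le\frac12$ to $\|\Psi\|$.

On the other hand, $\|\Psi\|\ge1$, because $t^\star_0\sigma_0^r$ has coefficient $\pm1$. For $|y|\le9r$ we have $\chi(y)\ge(1-9r/m)^{9r}\ge e^{-162r^2/m}$. Consequently,

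$$\|\Psi\|_\chi\ge\tfrac12e^{-162r^2/m}\|\Psi\|\ge\tfrac12e^{-162K/N^3}\max_\sigma\|\Psi\|_\sigma.\qquad\square$$

The following result shows that the virtual cluster supplies a linear term with complex coefficients. Define

$$\Lambda(\sigma)=r\Big(\frac\beta2-\ln\ln2\Big)+K\operatorname{Re}\big(\bar\sigma_0\,h\cdot\sigma'\big).$$

**Proposition 3.4.** *Let $\sigma\in\mathbb T^{g+1}$. Then:*

1. *$\ln\|R_r(v)\|_\sigma\le\Lambda(\sigma)+O(1+r\beta^2)$.*
2. *The other variables can be given values of modulus at most one, with $t_B=1$ whenever $B_0=0$ and $|B|\ge2$, so that $\ln|R_r(v)|\ge\Lambda(\sigma)-O(1+r\beta^2)$.*

*Proof.* Put $T_s=\sum_{|B|=s}v^Bt_B/B!$ and $\tau=|T_1|$. By (3),

$$\tau=1+\frac2N\operatorname{Re}(\bar\sigma_0\,h\cdot\sigma')+O(\beta^2),\qquad|\tau-1|\le\beta.$$

Let $c_1^\pm=\tau$ and, for $s\ge2$,

$$c_s^+=\frac{(1+\beta)^s}{s!},\qquad c_s^-=\frac{(1+\beta)^s-2\beta^s}{s!}.$$

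Let $f_\pm(\theta)=\sum_{s\ge1}c_s^\pm\theta^s$, and let $\rho_\pm$ be the positive root of $f_\pm=1$. As $\beta$ is small, both roots lie in $[0.6,0.8]$. In terms of $\xi=(1+\beta)\rho_\pm$, the equation reads

$$e^\xi=2-(\tau-1-\beta)\xi+O(\beta^2).$$

Thus $\xi=(\ln2)\big(1-\frac12(\tau-1-\beta)\big)+O(\beta^2)$, which gives

$$-r\ln\rho_\pm=r\Big(-\ln\ln2+\frac\beta2+\frac{\tau-1}2\Big)+O(r\beta^2)=\Lambda(\sigma)+O(r\beta^2).\tag{6}$$

For either sign, the numbers $c_s\rho^s$ form a probability distribution on the positive integers. Let $U_s$ be the probability that a random walk from $0$ with these steps visits $s$. The coefficient of $\theta^s$ in $1/(1-f)$ is then $\rho^{-s}U_s$.

For the first claim, expand $1/G_v$ as a geometric series. Using $\|T_s\|_\sigma=c_s^+$ and $U_s\le1$, we get

$$\|R_r(v)\|_\sigma\le\sum_{s=0}^r\frac{(1+\beta)^s}{s!}\rho_+^{s-r}\le e\,\rho_+^{-r}.$$

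For the second claim, write $T_1=-\zeta\tau$ with $\zeta\in\mathbb T$. For $s\ge2$, the terms of $T_s$ with $B_0=0$ have total modulus at most $\beta^s/s!$. The sum of the other terms can take any value in the disc of radius $c_s^-+\beta^s/s!$ about zero. We can therefore arrange that $T_s=-\zeta^sc_s^-$ for all $s$. Set $t^\star_0=1$ and all other starred variables to zero. Then $|R_r(v)|=\rho_-^{-r}U_r$.

It remains to bound $U_r$ from below. A step equals $1$ with probability at least $\frac12$, so $U_{r-s}\le2^sU_r$. A step exceeds $s$ with probability at most $1/s!$. Splitting according to the last point visited in $[0,r]$,

$$1=\sum_{s=0}^rU_{r-s}\Pr(\text{step}>s)\le e^2U_r.$$

Both claims now follow from (6). □

*Proof of Theorem 3.1.* For $|u|\le\frac12$, the power series of the logarithm gives

$$\ln G_u=u\cdot\sigma-\frac12(u\cdot\sigma)^2+\sum_{|B|=2}\frac{u^B}{B!}t_B+E_u,\qquad\|E_u\|=O(|u|^3).$$

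The logarithms belonging to auxiliary clusters have total norm $O(1)$. Hence

$$\Psi=R_r(v)\exp\Big(r\sigma_0+\frac KN\sum_lw_l\cdot\sigma'-\frac K{2N^2}\sum_l(w_l\cdot\sigma')^2+\Pi+E\Big).$$

Here $\|E\|=O(KS^3/N^3)$. The term $\Pi$ is a linear form, with nonnegative coefficients, in the variables $t_B$ with $B_0=0$ and $|B|=2$. Its norm is $\|\Pi\|=\frac K{2N^2}\sum_l|w_l|^2$.

We bound $\|\Psi\|_\sigma$ from above by submultiplicativity and Proposition 3.4(1). We bound it from below by evaluating $\Psi$ at the point of Proposition 3.4(2), where $\Pi$ takes the value $\|\Pi\|$. Since $r\beta^2\le16KS^2/N^3$, the two bounds agree:

$$\ln\|\Psi\|_\sigma=\Lambda(\sigma)+\|\Pi\|+\operatorname{Re}\Big[r\sigma_0+\frac KN\sum_lw_l\cdot\sigma'-\frac K{2N^2}\sum_l(w_l\cdot\sigma')^2\Big]+O\Big(\frac{KS^3}{N^3}\Big).$$

The terms involving $\sigma_0$ have maximum

$$|r+Kh\cdot\sigma'|=r+K\operatorname{Re}(h\cdot\sigma')+O(r\beta^2).$$

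By the definition of $h$, the terms of order $K/N$ cancel, and those of order $K/N^2$ that depend on $\sigma'$ form the objective (2). Combining this with (5) and Propositions 3.2 and 3.3, and using $\ln m=O(K/N^3)$, we obtain

$$\ln V=\ln(\gamma Z)+r\Big(1+\frac\beta2-\ln\ln2\Big)+\|\Pi\|+\frac K{N^2}\Big(\Gamma+O\Big(\frac{S^3}N\Big)\Big).\tag{7}$$

The first three terms on the right can be computed to within $1$ in polynomial time.

Decreasing $\epsilon$ only strengthens the theorem, so assume $\epsilon\le\delta$, with $\delta$ as in Definition 2.1. By increasing $S$, we may also assume that $n$ is large. Take $D=\lceil9/\epsilon\rceil$. Then $n\le N^{D+6}$, and hence $n^{1-\epsilon}\le K/N^3$.

Suppose that $W_d(F_0,F_1)$ and $W_d(F_0,F_2)$ are known within a factor $2^{n^{1-\epsilon}}$. By (1), we know $\ln V$ within $2K/N^3$. By (7), we then know $\Gamma$ within $O(S^3/N)=O(1/C_0)$, which is less than $1$ for large $C_0$. Proposition 3.1 concludes the proof. □

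### 3.4. The Role of the Number of Clusters

**Remark.** *Suppose that $\kappa(n)$ is polynomial. Adding objects that lie in the sink with probability one does not change $\mathrm{TV}$. Hence, for each fixed $a>0$, there is $c>0$ such that a factor $2^{n^c}$ remains NP-hard when $k\le n^a$.*

*Some growth of $k$ is needed, however. Averaging the distribution of a labeling over all renamings gives a mixture of $k!$ products, and the total variation distance between two such mixtures is $\mathrm{TV}(F_1,F_2)$. By [3] and (1), a factor $2\kappa(n)$ is attainable with $\mathrm{poly}(n,k!)$ randomized arithmetic operations.*

For the two base distances studied in [6], exact evaluation is hard even with two clusters. The proof encodes counting by subset products, as in [4].

**Proposition 3.5.** *For the Rand distance and the partition distance, computing $W_d$ exactly is #P-hard when $k=2$.*

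*Proof.* Let $F_1$ and $F_2$ agree, except that $x^\star$ lies in $\omega_1$ under $F_1$ and in $\omega_2$ under $F_2$. Moving $x^\star$ to the other cluster is an involution on partitions that exchanges $P_{F_1}$ and $P_{F_2}$.

Two labelings that differ in $s$ objects have Rand distance $s(n-s)/\binom n2$ and partition distance $\min(s,n-s)/(n-1)$. In both cases, moving $x^\star$ has the smallest positive cost. So $W_d$ is this cost times $\mathrm{TV}(F_1,F_2)$.

Take a bipartite graph without isolated vertices, and assign distinct primes to its vertices. Let $T$ be their product. For an edge $e$, let $a_e$ be the product of the primes at its ends. Write $a_I=\prod_{e\in I}a_e$ and $A=\prod_ea_e$. Create one object per edge, with membership $a_e/(1+a_e)$ in $\omega_1$, and one more object with membership $t$. Then

$$\mathrm{TV}(F_1,F_2)\prod_e(1+a_e)=\sum_I\big|t\,a_I-(1-t)A/a_I\big|,$$

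where $I$ ranges over all sets of edges. At $t=A/(A+T^2)$, the slope of this function jumps by $2(T+A/T)$ times the number of perfect matchings. Every other breakpoint is at distance at least $1/(4A^4)$, so three evaluations determine the jump. Counting perfect matchings is #P-hard [19]. □

## 4. Approximation Methods

In Section 4.1 we show that the exponent in Theorem 3.1 is optimal. In Section 4.2 we turn to additive error.

### 4.1. A Matching Approximation Factor

Let $F_1=\{\mu_x\}$ and $F_2=\{\nu_x\}$. For a nonempty $A\subseteq X$, let $p_1(A)=\sum_a\prod_{x\in A}\mu_x(a)$ be the probability that $A$ lies within one cluster, and define $p_2$ likewise. Let

$$Q=\Big(\sum_{A\neq\emptyset}(p_1(A)-p_2(A))^2\Big)^{1/2}.$$

**Theorem 4.1.** *The number $Q^2$ can be computed with $O(nk^2)$ arithmetic operations. For every base distance,*

$$\frac{Q}{2^{n/2}\kappa(n)}\le W_d(F_1,F_2)\le n^{n+1}Q.$$

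*In particular, for admissible $d$, a factor $2^{O(n\log n)}$ is attainable in polynomial time.*

*Proof.* We have

$$\sum_{A\ne\emptyset}p_1(A)p_2(A)=\sum_{a,b}\Big(\prod_x\big(1+\mu_x(a)\nu_x(b)\big)-1\Big),$$

and three sums of this kind give $Q^2$.

Each $p_j(A)$ is the probability of an event that depends only on the partition. Hence $Q\le2^{n/2}\mathrm{TV}(F_1,F_2)$, and (1) gives the lower bound.

For a partition $\rho$, the probability that every block of $\rho$ lies within a cluster is $\prod_{A\in\rho}p_j(A)$. Möbius inversion on the partition lattice gives

$$P_{F_j}(\pi)=\sum_{\rho\ge\pi}\ \prod_{A\in\rho}(-1)^{n_A-1}(n_A-1)!\,p_j(A),$$

where $\rho$ ranges over the coarsenings of $\pi$ and $n_A$ counts the blocks of $\pi$ inside $A$.

The products $\prod_Ap_1(A)$ and $\prod_Ap_2(A)$ differ by at most $nQ$. If $\pi$ has $|\pi|$ blocks, counting permutations by their cycles gives $\sum_{\rho\ge\pi}\prod_A(n_A-1)!=|\pi|!$. Finally, $\sum_\pi|\pi|!\le n^n$. Therefore $\mathrm{TV}(F_1,F_2)\le n^{n+1}Q$, and (1) gives the upper bound. □

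Thus one can decide efficiently whether $W_d$ is zero, although its order of magnitude is hard to find. A related equivalence test for mixtures of products appears in [5].

### 4.2. Additive Bounds for the Variation of Information

Let $H$ denote entropy in nats. If two hard clusterings have normalized contingency table $T$, with marginals $T_1$ and $T_2$, their variation of information is $2H(T)-H(T_1)-H(T_2)$. Let $W_{\mathrm{VI}}$ be the transport-based measure for this unnormalized cost. An optimal coupling is exactly one that maximizes the expected mutual information.

**Theorem 4.2.** *Assume that $\eta=k\sqrt{2\ln(n+1)/n}\le1$. For fuzzy clusterings, $W_{\mathrm{VI}}$ can be computed in deterministic polynomial time with additive error at most $1+\ln2+O(\eta\ln n)$. Conversely, for some constant $c>0$, attaining additive error $c$ is NP-hard, even when $k\le n^{1/3}$.*

We first reduce the problem to one of polynomial size, by a conditioning argument in the spirit of Ahlswede's wringing technique [1]. A bar denotes an average over the objects. Let $H^*$ be the minimum of $H(\bar\gamma)$ over all families in which each $\gamma_x$ is a coupling of $\mu_x$ and $\nu_x$.

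**Proposition 4.1.** *If $\eta\le1$, then $W_{\mathrm{VI}}=2H^*-H(\bar\mu)-H(\bar\nu)+O(\eta\ln n)$.*

*Proof.* By Fano's inequality applied to a maximal coupling, two distributions on $k^2$ points at total variation distance $t$ have entropies differing by at most $\Phi(t)=t\ln(ek^2/t)$. This function is concave and increasing on $[0,1]$, and $\Phi(\eta)=O(\eta\ln n)$.

The expected distance of $T_1$ from $\bar\mu$ is at most $\sqrt{k/n}\le\eta$, and similarly for $T_2$. It therefore suffices to compare $\min\mathbb EH(T)$ with $H^*$. Drawing the pairs of labels independently from an optimal family gives $\mathbb EH(T)\le H^*$, by concavity.

Conversely, take any coupling of the labelings $C_1,C_2$. Let $\gamma_x^T$ be the distribution of $(C_1(x),C_2(x))$ given $T$. The average of these distributions is $T$. The labels $C_1(x)$ are independent, so their mutual informations with $T$ satisfy

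$$\sum_xI(C_1(x);T)\le I(C_1;T)\le k^2\ln(n+1).$$

By Pinsker's inequality, the first marginal of $\gamma_x^T$ is within $\eta/2$ of $\mu_x$, on average over $x$ and $T$. The same holds for the second marginal and $\nu_x$. Correcting both marginals by maximal couplings gives a feasible family whose average has expected distance at most $\eta$ from $T$. Hence $\mathbb EH(T)\ge H^*-\Phi(\eta)$. □

We now approximate $H^*$ by a linear program. An index $j=(a,b,s)$, with $1\le s\le nk^2$, proposes the size $q_j=s/(nk^2)$ for the cell $(a,b)$. The variables $z_j$ and $\xi_{xj}$ are nonnegative:

$$\begin{aligned}
\mathrm{LP}=\min\ &\frac1n\sum_{x,j}\xi_{xj}\ln\frac1{q_j}\\
\text{s.t. }&\sum_{b,s}\xi_{x,(a,b,s)}=\mu_x(a),\qquad\sum_{a,s}\xi_{x,(a,b,s)}=\nu_x(b),\\
&\xi_{xj}\le z_j\min\{\mu_x(a),\nu_x(b)\},\qquad\sum_jz_jq_j\le1+\frac1n.
\end{aligned}$$

Its analysis uses the argument of Dyer, Frieze and McDiarmid [11] for linear programs with random costs.

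**Proposition 4.2.** $\mathrm{LP}\le H^*\le\mathrm{LP}+1+\ln2+1/n$.

*Proof.* Given an optimal family, round each positive $\bar\gamma(a,b)$ up to the nearest $q_j$. Put $z_j=1$ and $\xi_{xj}=\gamma_x(a,b)$ for these indices, and zero elsewhere. This proves the first inequality.

For the second, take an optimal solution of the program. For each $j$ with $z_j>0$, set $c_j=\ln(1/q_j)+Y_j$, where the $Y_j$ are independent exponential variables of rate $2z_j$. For each object $x$, solve the transportation problem from $\mu_x$ to $\nu_x$, with costs $c_j$, on the edges $j$ with $\xi_{xj}>0$. Let $O_x$ be its value and $\gamma_x$ the resulting coupling. We claim that

$$\mathbb EO_x\le\sum_j\xi_{xj}\ln\frac1{q_j}+\max_{\mathcal B}\sum_{j\in\mathcal B}\frac{\xi_{xj}}{2z_j},\tag{8}$$

where $\mathcal B$ ranges over the forests of this bipartite multigraph.

By continuity, we may perturb the positive $\xi_{xj}$, and the marginals with them, so that the problem is nondegenerate. It then has, almost surely, a unique optimal basis $\mathcal B$, which is a forest. Condition on $\mathcal B$ and its costs. These determine dual prices $d_j$, with $d_j=c_j$ on $\mathcal B$ and $\sum_j\xi_{xj}d_j=O_x$.

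The other costs are conditioned only on the inequalities $c_j\ge d_j$. By the lack of memory of the exponential distribution, their conditional means are at least $d_j+1/(2z_j)$. Therefore

$$\sum_j\xi_{xj}\Big(\ln\frac1{q_j}+\frac1{2z_j}\Big)\ge\mathbb EO_x+\mathbb E\sum_{j\notin\mathcal B}\frac{\xi_{xj}}{2z_j},$$

which proves (8).

The edges of a forest can be assigned to distinct endpoints, and $\xi_{xj}/z_j$ is at most the mass of either endpoint. The total mass of all endpoints is $2$, so the last term of (8) is at most $1$.

Finally, put $G(a,b)=\sum_se^{-c_{(a,b,s)}}$, summing over the indices with $z_j>0$. Gibbs' inequality gives

$$H(\bar\gamma)\le\frac1n\sum_xO_x+\ln\sum_{a,b}G(a,b).$$

Since $\mathbb Ee^{-Y_j}\le2z_j$, we have $\mathbb E\sum_{a,b}G(a,b)\le2(1+1/n)$. Taking expectations and applying Jensen's inequality concludes the proof. □

*Proof of Theorem 4.2.* The algorithm solves the linear program and returns

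$$2\,\mathrm{LP}+1+\ln2-H(\bar\mu)-H(\bar\nu),$$

with all logarithms computed to accuracy $1/n$. The error bound follows from Propositions 4.1 and 4.2.

For the converse, take a cubic graph on $q$ vertices. The objects are its edges. Let $\mu_x$ be uniform on two fixed clusters, and $\nu_x$ uniform on the two ends of $x$. By concavity, $H^*$ is attained when each $\gamma_x$ is an extreme coupling, that is, an orientation of the edge. Thus

$$H^*=\ln q+H(\tfrac13,\tfrac23)\,u/q,$$

where $u$ is the least number of vertices that are neither sources nor sinks in an orientation.

This number equals the minimum number of uncut edges. Given a cut, orient its edges from left to right; each uncut edge then spoils at most one vertex. Given an orientation, put the sources on the left and the sinks on the right. Each remaining vertex can be placed in turn so as to create at most one uncut edge.

Max-Cut is APX-hard on cubic graphs [2], so estimating $u/q$ within some constant is NP-hard. Repeating every object $q^2$ times leaves $H^*$ unchanged and ensures $k\le n^{1/3}$. Proposition 4.1 transfers the hardness to $W_{\mathrm{VI}}$. □

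## 5. Conclusion

We have shown that, when the number of clusters is part of the input, no admissible base distance makes the transport-based measure efficiently computable on fuzzy clusterings, unless P = NP. The difficulty comes from identifying labelings that differ by a renaming, so it does not depend on the index being extended. Table 1 summarizes the results.

*Table 1: Complexity of the transport-based measure for fuzzy clusterings.*

| Base distance | Clusters | Accuracy | Complexity |
|---|---|---|---|
| Any admissible | Part of the input | Factor $2^{n^{1-\epsilon}}$ | NP-hard |
| Any admissible | Part of the input | Factor $2^{O(n\log n)}$ | Polynomial |
| Rand, partition distance | $k=2$ | Exact | #P-hard |
| Variation of information | $k\le n^{1/2-\epsilon}$ | Additive $1+\ln2+o(1)$ | Polynomial |
| Variation of information | $k\le n^{1/3}$ | Some additive constant | NP-hard |

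The following questions remain open:

- Is the best approximation factor $2^{\Theta(n)}$, $2^{\Theta(n\log n)}$, or of another order allowed by Theorems 3.1 and 4.1?
- What is the optimal additive constant in Theorem 4.2?
- Does a constant additive error remain attainable without the restriction on $k$, or for evidential clusterings?

## References

[1] Ahlswede, R., 1982. An elementary proof of the strong converse theorem for the multiple-access channel. Journal of Combinatorics, Information and System Sciences 7, 216–230.

[2] Berman, P., Karpinski, M., 1999. On some tighter inapproximability results, in: ICALP, pp. 200–209.

[3] Bhattacharyya, A., Cormode, G., Fu, Y., Meel, K.S., 2026. Total variation distance estimation through domain reduction. arXiv:2609.18707.

[4] Bhattacharyya, A., Gayen, S., Meel, K.S., Myrisiotis, D., Pavan, A., Vinodchandran, N.V., 2023. On approximating total variation distance, in: IJCAI.

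[5] Bhattacharyya, A., Gayen, S., Meel, K.S., Myrisiotis, D., Pavan, A., Vinodchandran, N.V., 2025. Computational explorations of total variation distance, in: ICLR.

[6] Campagner, A., Ciucci, D., Denœux, T., 2023. A general framework for evaluating and comparing soft clusterings. Information Sciences 623, 70–93.

[7] Cicalese, F., Gargano, L., Vaccaro, U., 2019. Minimum-entropy couplings and their applications. IEEE Transactions on Information Theory 65, 3436–3451.

[8] Compton, S., 2025. Efficient ε-approximate minimum-entropy couplings. arXiv:2509.19598.

[9] Day, W.H., 1981. The complexity of computing metric distances between partitions. Mathematical Social Sciences 1, 269–287.

[10] Denœux, T., Li, S., Sriboonchitta, S., 2018. Evaluating and comparing soft partitions: An approach based on Dempster–Shafer theory. IEEE Transactions on Fuzzy Systems 26, 1231–1244.

[11] Dyer, M.E., Frieze, A.M., McDiarmid, C.J.H., 1986. On linear programs with random costs. Mathematical Programming 35, 3–16.

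[12] Feng, W., Guo, H., Jerrum, M., Wang, J., 2023. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. TheoretiCS 2.

[13] Garey, M.R., Johnson, D.S., Stockmeyer, L., 1976. Some simplified NP-complete graph problems. Theoretical Computer Science 1, 237–267.

[14] Hüllermeier, E., Rifqi, M., Henzgen, S., Senge, R., 2012. Comparing fuzzy partitions: A generalization of the Rand index and related measures. IEEE Transactions on Fuzzy Systems 20, 546–556.

[15] Liu, J., Wang, W., Tian, Q., Wang, W., 2026. An EPTAS for comparing clusterings with prescribed cluster sizes. arXiv:2612.17939.

[16] Meilă, M., 2007. Comparing clusterings—an information based distance. Journal of Multivariate Analysis 98, 873–895.

[17] Rand, W.M., 1971. Objective criteria for the evaluation of clustering methods. Journal of the American Statistical Association 66, 846–850.

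[18] Taşkesen, B., Shafieezadeh-Abadeh, S., Kuhn, D., Natarajan, K., 2022. Discrete optimal transport with independent marginals is #P-hard. arXiv:2203.01161.

[19] Valiant, L.G., 1979. The complexity of computing the permanent. Theoretical Computer Science 8, 189–201.

[20] Wu, Y., Yang, P., 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Transactions on Information Theory 62, 3702–3720.
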